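\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Dil}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{The reverse Ritz inclusion on an enlarged frame: exponentially small loss away from the
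pseudospectra of the far block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split a contraction on a separable complex Hilbert space along a subspace of dimension $k$, and call
its compression to the complement the far block. Nisoli's reverse Ritz inclusion compares the
operator with its compression to the subspace outside a disc, with a loss in the level set by the
couplings between the two parts. We show that the subspace can always be enlarged so that, for
$0\le\eps\le1$ and outside the $(\eps+s)$-pseudospectrum of the far block, the $\eps$-pseudospectrum
of either the operator or the new compression lies in the $(\eps+\eta\eps^2+\tau)$-pseudospectrum of
the other. Their eigenvalue counts agree in every region off the $s$-pseudospectrum of the far block
whose boundary avoids the $\tau$-pseudospectrum of the compression. No smallness of the couplings is
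assumed. For fixed $s$ and $\eta$ it suffices to add $O(k\log(1/\tau))$ dimensions, and for $s\le1/8$
this order is optimal. Outside the disc we construct an enlargement from applications of the operator
and its adjoint; inside we prove that one exists and give a test for it. For the original subspace we
obtain the best possible loss.
\end{abstract}

%=======================================================================
\section{Introduction}\label{sec:intro}
%=======================================================================

The eigenvalues and pseudospectra of a large non-normal operator are in practice read from its
compression to a subspace of small dimension, the frame. The compression can err in two ways: it can
show pseudospectrum that the operator does not have, and it can miss pseudospectrum that is there. The
classical Ritz inclusion~\cite[Thm.~26.1]{TE} limits the first error, and the reverse inclusion of
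Nisoli~\cite{Nisoli} limits the second outside a disc. Both pay in the level for the couplings between
the frame and its complement, and say little when these are large. We show that enlarging the frame
makes both payments exponentially small in the number of added vectors, inside the disc as well as
outside, wherever the operator on the complement has a controlled resolvent.

Let $A$ be a bounded operator on a separable complex Hilbert space $\mathcal H$, let $\Qs$ be a
subspace of dimension $k\ge1$, and put $\Ks=\Qs^\perp$. Along $\Qs\oplus\Ks$,
\begin{equation}\label{eq:blocks}
  A=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&B\end{pmatrix},\qquad
  \norm{G_{12}}\le\gamma_1,\quad\norm{G_{21}}\le\gamma_2,\quad\norm B\le\bar g .
\end{equation}
Following~\cite{Nisoli}, $B$ is the \emph{far block} and $G_{12},G_{21}$ are the \emph{couplings}. For
an operator $T$ we write $T_\Ls$ for its orthogonal compression to a subspace $\Ls$, and
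\[
  \sigma_T(z)=\norm{(T-z)^{-1}}^{-1},\qquad
  \Lambda_\eps(T)=\{z\in\C:\sigma_T(z)\le\eps\}\quad(\eps\ge0),
\]
with $\sigma_T=0$ on $\spec T$, and $\sigma_T=\infty$ if the space is zero. Being the distance from
$T-z$ to the non-invertible operators, $\sigma_T(z)$ is $1$-Lipschitz in $T$ and in $z$. Eigenvalues
are always counted with algebraic multiplicity.

For $R>\bar g$ and $t=R-\bar g$, the inclusion in the Main Theorem of~\cite{Nisoli}, solved for the
level of the compression, reads
\begin{equation}\label{eq:old}
  \Lambda_\eps(A)\cap\{\abs z>R\}\subseteq\Lambda_{F_0(\eps)}(G_{11}),\qquad
  F_0(\eps)=\frac{\gamma_1\gamma_2+\eps(t+\gamma_1+\gamma_2)}{t-\eps}\quad(0<\eps<t).
\end{equation}
It comes with the corresponding resolvent bound, and with equality of the eigenvalue counts outside
$\abs z=R$ when $\sigma_{G_{11}}>\gamma_1\gamma_2/t$ on that circle. Three things limit it. The level
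never falls below $\gamma_1\gamma_2/t$; its slope in $\eps$ exceeds one by at least
$(\gamma_1+\gamma_2)/t$; and the disc $\abs z\le\bar g$, whose radius is at least the essential norm
of $A$, is out of reach.

\subsection{The enlarged frame}

The normalisation $\norm A\le1$ below only fixes the unit in which $s$, $\tau$ and $\eps$ are
measured.

\begin{mainthm}
Let $\norm A\le1$, let $\Qs$ be any subspace of dimension $k\ge1$, with far block $B$, and let
$s,\eta,\tau\in(0,\frac12]$. Put $\Omega_\eps=\{z:\sigma_B(z)\ge\eps+s\}$. There is a subspace
$\Ls\subseteq\Qs^\perp$ with
\begin{equation}\label{eq:dim}
  \dim\Ls\le C\,k\,s^{-5}\Bigl(\log\frac1\tau+\log^3\frac1{s\eta}\Bigr),
\end{equation}
$C$ an absolute constant, whose compression $G=A_{\Qs\oplus\Ls}$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $\eps\in[0,1]$, with $\eps'=\eps+\eta\eps^2+\tau$,
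\[
  \Lambda_\eps(A)\cap\Omega_\eps\subseteq\Lambda_{\eps'}(G),\qquad
  \Lambda_\eps(G)\cap\Omega_\eps\subseteq\Lambda_{\eps'}(A).
\]
\item If $D$ is open, $\overline D\subseteq\Omega_0$ and $\sigma_G>\tau$ on $\partial D$, then the
spectrum of $A$ in $D$ consists of finitely many eigenvalues of finite multiplicity, and $A$ and $G$
have the same number of eigenvalues in $D$.
\end{enumerate}
For $s\le1/8$ and $\tau\le2^{-9}$ there are, for every $k$, an operator and a frame for which
\textup{(i)} and \textup{(ii)} force $\dim\Ls\ge k(\lfloor\log_2(1/\tau)\rfloor-7)$.
\end{mainthm}

The set $\Omega_\eps$ contains $\{\abs z\ge\bar g+\eps+s\}$, but it need be neither connected nor the
exterior of a convex set. Taking $\eps=\sigma_A(z)$ in (i) gives the resolvent bound
\[
  \frac1{\norm{(A-z)^{-1}}}\ge\min\Bigl\{\frac{\sigma_G(z)-\tau}{1+\eta},\ \sigma_B(z)-s,\ 1\Bigr\},
\]
and taking $\eta=\tau$ gives $\eps'\le\eps+2\tau$ at dimension $O(k\log^3(1/\tau))$ for fixed $s$. The
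dimension of $\mathcal H$ and the decay of the singular values of $A$ play no part.

The proof goes through a comparison valid for every $\Ls$, Theorem~\ref{thm:compare}. At $\Ls=0$ it
contains the Main Theorem of~\cite{Nisoli}, with $F_0$ replaced by the smallest possible function
(Corollary~\ref{cor:fixed}). Some enlargement is therefore needed to get below
$\gamma_1\gamma_2/t$ from the quantities in \eqref{eq:old}.

\subsection{The inputs}

As in~\cite{Nisoli}, the one input that cannot be read from a small matrix is a lower bound on
$\sigma_B$. Given that bound, a proposed $\Ls$ is tested at any $(z,\eps)$ by finite matrices, formed
once from $2(k+\dim\Ls)$ applications of $A$ and $A^*$ (Remark~\ref{rem:check}).

Outside the disc the bound is $\abs z-\bar g$, and an explicit $\Ls$ is available
(Theorem~\ref{thm:disc}). Adding $2km$ block Krylov vectors replaces $\gamma_1\gamma_2$ in the
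condition for the count by $2\gamma_1\gamma_2(\bar g/R)^{2m}$. In exact arithmetic the count is then
certified, for large enough $m$, on every circle of radius $R>\bar g$ that avoids $\spec A$. For
comparison, \cite[\S6.4]{Nisoli} reports matrices on which $\bar g<R$ is achieved and the hypothesis
on the couplings fails at every radius tried. Inside the disc we prove that $\Ls$ exists, but we do
not bound the number of applications needed to find it.

\subsection{The obstacle and the reach}

Outside the disc every compression of $B$ obeys the same resolvent bound as $B$. Inside, this fails: the
bilateral shift has $\sigma_B(z)=1-\abs z$ in the unit disc, while its finite sections are nilpotent. So
the vectors added to absorb the couplings can themselves create spurious spectrum. The main step of the
paper, Theorem~\ref{thm:stable}, repairs this by adding a proportional number of further vectors. The
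region covered can then include any isolated eigenvalue of finite multiplicity, even one enclosed by
essential spectrum (Proposition~\ref{prop:reach}).

\subsection{Related work}

The setting and the terminology are those of~\cite{Nisoli}. Its two-block resolvent
bound~\cite[Thm.~2.1]{Nisoli} already admits a general $\sigma_B$, under the hypothesis
$\sigma_{G_{11}}\sigma_B>\gamma_1\gamma_2$. Schur complements of block operators are treated
in~\cite{Tretter}. The reverse half of Corollary~\ref{cor:fixed} can also be derived from the classical
block comparison matrices~\cite{Robert}, and we claim no novelty for it beyond the application. That
a Galerkin error is quadratic in the residuals, so that Krylov spaces on two sides match twice as many
moments, is a standard principle of model reduction~\cite{FF}; Section~\ref{sec:couplings} uses it.

Pseudospectra have been approximated by Arnoldi sections~\cite{TT}, and the smallest singular value of
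a parameter-dependent matrix by greedily chosen subspaces~\cite{MMG}. Kosti\'c, Cvetkovi\'c and
Cvetkovi\'c~\cite{KCC} reduce the pseudospectra of a matrix of rank $r$ to an eigenvalue problem of
order $2r$, and treat a general matrix as a perturbation of one of low rank; here the far block need
not be small. The enclosures of~\cite{CCL,BLW} use a family of local sections of an operator with band
or locality structure, and those of~\cite{FJVWZ} use numerical ranges of shifted inverses. Our
statement concerns one square orthogonal compression of an arbitrary bounded operator, and includes
the count.

Badly chosen compressions can have spurious eigenvalues anywhere in the essential numerical
range~\cite{Pokrzywa,BMT}. The existence of almost invariant subspaces of finite dimension is the
subject of the Weyl--von Neumann--Berg theorem~\cite{Berg} and of the theory of
quasitriangularity~\cite{AFV,Herrero}. From that theory we use one qualitative result, due to Apostol
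and Morrel~\cite{AM}, and only in infinite dimension. The dimension bound is proved here.

%=======================================================================
\section{The comparison}\label{sec:compare}
%=======================================================================

In this section and the next, $A$ is any bounded operator as in \eqref{eq:blocks}, $\Ls\subseteq\Ks$
has finite dimension, and $G=A_{\Qs\oplus\Ls}$.

\subsection{The reduced matrices}

For an operator $T$ let $\Dil(T)=\bigl(\begin{smallmatrix}0&T\\T^*&0\end{smallmatrix}\bigr)$, acting on
pairs $(y,x)$. It is self-adjoint with spectrum symmetric about $0$, and $\sigma_T(z)$ is the least
nonnegative point of the spectrum of $\Dil(T-z)$. Along $\Qs^2\oplus\Ks^2$,
\[
  \Dil(A-z)-\eps=\begin{pmatrix}\Dil(G_{11}-z)-\eps&b^*\\b&H\end{pmatrix},\qquad
  H=\Dil(B-z)-\eps,\quad b(y,x)=(G_{21}x,\,G_{12}^*y).
\]
Here $\norm b\le\gamma:=\max(\gamma_1,\gamma_2)$, and $\norm{H^{-1}}\le(\sigma_B(z)-\eps)^{-1}$ for
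$0\le\eps<\sigma_B(z)$. Let $\Pi$ be the orthogonal projection of $\Ks^2$ onto $\Ls^2$, and $H_\Ls$ the
compression of $H$ to $\Ls^2$. For
\begin{equation}\label{eq:adm}
  0\le\eps<\min\{\sigma_B(z),\sigma_{B_\Ls}(z)\}
\end{equation}
the Schur complements of $\Dil(A-z)-\eps$ and $\Dil(G-z)-\eps$ on $\Qs^2$ are the Hermitian matrices of
order $2k$
\[
  M_A(z,\eps)=\Dil(G_{11}-z)-\eps-b^*H^{-1}b,\qquad
  M_G(z,\eps)=\Dil(G_{11}-z)-\eps-b^*H_\Ls^{-1}\Pi b .
\]
At level zero $M_A(z,0)=\Dil(S_A(z))$, where $S_A(z)=G_{11}-z-G_{12}(B-z)^{-1}G_{21}$, and likewise
$M_G(z,0)=\Dil(S_G(z))$.

\subsection{Inclusion and count}

\begin{theorem}\label{thm:compare}
Let $(z,\eps)$ satisfy \eqref{eq:adm}, let $\omega_1,\omega_2\ge0$, and put
$W=\omega_1I\oplus\omega_2I$ on $\Qs^2$. Suppose that $-W\le M_A(z,\eps)-M_G(z,\eps)\le W$. Then, with
$\eps'=\sqrt{(\eps+\omega_1)(\eps+\omega_2)}$,
\begin{equation}\label{eq:two}
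  \sigma_A(z)\le\eps\ \Longrightarrow\ \sigma_G(z)\le\eps',\qquad
  \sigma_G(z)\le\eps\ \Longrightarrow\ \sigma_A(z)\le\eps'.
\end{equation}
\end{theorem}

\begin{proof}
Drop $z$ from the notation and write $\lambda_j$ for the $j$-th largest eigenvalue. Since $M_A(0)$ and
$M_G(0)$ have spectra symmetric about $0$, both satisfy $\lambda_k=-\lambda_{k+1}\ge0$. The derivative
of $M_A$ in the level is $-I-b^*H^{-2}b\le-I$, so its eigenvalues are strictly decreasing.

Suppose $\eps_0=\sigma_A\le\eps$. Then $\Dil(A-z)-\eps_0$ is not invertible, so $M_A(\eps_0)$ is
singular. If $\eps_0=0$, symmetry gives $\lambda_k(M_A(0))=0$. If $\eps_0>0$, then
$\lambda_{k+1}(M_A(\eps_0))<0$, so the zero eigenvalue is among the first $k$. In both cases
$\lambda_k(M_A(\eps))\le0$, and therefore $\lambda_k(M_G(\eps)-W)\le0$.

As $\lambda_k(M_G(0))\ge0$, continuity gives $u\in[0,1]$ for which $M_G(u\eps)-uW$ is singular. This
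matrix is the Schur complement of $\Dil(G-z)-u\eps-uW$, with $W$ extended by zero. Hence there is
$(y,x)\ne0$ with
\[
  (G-z)x=u(\eps+\omega_1P_\Qs)y,\qquad (G-z)^*y=u(\eps+\omega_2P_\Qs)x,
\]
$P_\Qs$ being the orthogonal projection onto $\Qs$. Thus $\sigma_G\norm x\le(\eps+\omega_1)\norm y$ and
$\sigma_G\norm y\le(\eps+\omega_2)\norm x$. If $\sigma_G>0$, neither vector vanishes, and multiplying
gives $\sigma_G\le\eps'$. The same argument applies with $A$ and $G$ exchanged.
\end{proof}

\begin{proposition}\label{prop:count}
Let $D$ be open, with closure disjoint from $\spec B\cup\spec B_\Ls$, and suppose that
$\norm{M_A(z,0)-M_G(z,0)}<\sigma_G(z)$ on $\partial D$. Then the spectrum of $A$ in $D$ consists of
finitely many eigenvalues of finite multiplicity, as many as $G$ has in $D$.
\end{proposition}

\begin{proof}
The inequality holds on all large circles, so we may intersect $D$ with a large disc and assume it
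bounded. On $\partial D$ the matrix $S_G^{-1}$ is a block of $(G-z)^{-1}$, whence
$\norm{S_G^{-1}}\norm{S_A-S_G}<1$. The functions $\det(S_G+u(S_A-S_G))$, $0\le u\le1$, are therefore
holomorphic near $\overline D$ and have no zero on $\partial D$. By the argument principle they all
have the same finite number of zeros in $D$. Finally, $A$ is a finite-rank perturbation of
$G_{11}\oplus B$ with perturbation determinant $\det S_A(z)/\det(G_{11}-z)$. By the
Weinstein--Aronszajn formula~\cite[IV-\S6]{Kato}, the spectrum of $A$ in $D$ consists of the zeros of
$\det S_A$, each an eigenvalue whose multiplicity is the order of the zero. The same holds for $G$.
\end{proof}

\subsection{The frame as given}

\begin{corollary}\label{cor:fixed}
Let $\sigma_B(z)\ge t>\eps\ge0$, and put $\Delta=t^2-\eps^2$. Then \eqref{eq:two} holds for
$G=G_{11}$ with
\[
  \eps'=F(\eps):=\frac{t\gamma_1\gamma_2+\eps\sqrt{(\Delta+\gamma_1^2)(\Delta+\gamma_2^2)}}{\Delta}.
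\]
One has $F\le F_0$, strictly for $\eps>0$, and no smaller number depending only on
$\eps,t,\gamma_1,\gamma_2$ can replace $F(\eps)$ in the first implication.
\end{corollary}

\begin{proof}
Take $\Ls=0$, so that $M_G-M_A=b^*H^{-1}b$. With $T=B-z$ we have
$H^{-1}=(\Dil(T)+\eps)(\Dil(T)^2-\eps^2)^{-1}$. Its diagonal blocks have norm at most $\eps/\Delta$, and
its off-diagonal blocks have norm at most $\sup_{u\ge t}u/(u^2-\eps^2)=t/\Delta$. Put
$c=t\gamma_1\gamma_2/\Delta$ and $a_i=\eps(\Delta+\gamma_i^2)/\Delta$. For every $\mu>0$,
\[
  \abs{\langle H^{-1}b(y,x),b(y,x)\rangle}
  \le(a_1-\eps+c\mu)\norm y^2+(a_2-\eps+c/\mu)\norm x^2 .
\]
Theorem~\ref{thm:compare} with $\mu^2=(\Delta+\gamma_1^2)/(\Delta+\gamma_2^2)$ gives
$\eps'=c+\sqrt{a_1a_2}=F(\eps)$. The square root in $F$ is at most $(t+\gamma_1)(t+\gamma_2)$, so
\[
  \Delta F(\eps)\le(t+\eps)\gamma_1\gamma_2+\eps t(t+\gamma_1+\gamma_2)\le\Delta F_0(\eps),
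\]
the last inequality being strict for $\eps>0$. For sharpness take the $2\times2$ matrix with
$A-z=\bigl(\begin{smallmatrix}F&\gamma_1\\\gamma_2&t\end{smallmatrix}\bigr)$. Then
$M_A(z,\eps)=\bigl(\begin{smallmatrix}-a_1&F-c\\F-c&-a_2\end{smallmatrix}\bigr)$ is singular, so
$\sigma_A(z)\le\eps$, while $\sigma_{G_{11}}(z)=F$. The choice $z=-\bar g-t$ gives $\norm B=\bar g$ as
well.
\end{proof}

The inclusion \eqref{eq:old} and the resolvent bound of~\cite{Nisoli} follow from $F\le F_0$ and
$\sigma_B(z)\ge\abs z-\bar g$. Its count is Proposition~\ref{prop:count} at $\Ls=0$, where
$\norm{S_A-S_G}\le\gamma_1\gamma_2/\sigma_B$.

%=======================================================================
\section{The couplings}\label{sec:couplings}
%=======================================================================

\subsection{The residual}

The difference of the reduced matrices is quadratic in the residual of any approximate solution of
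$Hv=b$ taken from $\Ls^2$.

\begin{lemma}\label{lem:residual}
Assume \eqref{eq:adm}. Let $v:\Qs^2\to\Ls^2$ be linear, $e=b-Hv$, and $Z=H^{-1}-H_\Ls^{-1}\Pi$. Then
$M_G-M_A=e^*Ze$, and so
\begin{equation}\label{eq:residual}
  \norm{M_A-M_G}\le\Bigl(\frac1{\sigma_B(z)-\eps}+\frac1{\sigma_{B_\Ls}(z)-\eps}\Bigr)\norm e^2 .
\end{equation}
\end{lemma}

\begin{proof}
By definition $M_G-M_A=b^*Zb$. The operator $Z$ is self-adjoint and $ZH\Pi=0$, so $ZHv=0$ and
$b^*Zb=e^*Ze$.
\end{proof}

\begin{remark}\label{rem:check}
For any $v$, the matrix $e^*e$ is determined by the inner products among a basis of $\Ls$, its images
under $B$ and $B^*$, and the columns of $G_{21}$ and $G_{12}^*$. These vectors come from applying $A$
and $A^*$ to a basis of $\Qs\oplus\Ls$. Together with a lower bound on $\sigma_B(z)$, they give a
computable upper bound in \eqref{eq:residual}, hence a test for Theorem~\ref{thm:compare} and
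Proposition~\ref{prop:count}.
\end{remark}

\subsection{Approximate solutions}

For an invertible $H_0$ we shall use the partial Neumann sums
\begin{equation}\label{eq:neumann}
  N_j=H_0^{-1}\sum_{i<j}\bigl((H_0-H)H_0^{-1}\bigr)^i,\qquad
  I-HN_j=\bigl((H_0-H)H_0^{-1}\bigr)^j .
\end{equation}
Write $H^\circ=\Dil(B-z)$ for $H$ at level zero. The solution at level zero splits into a holomorphic
and an antiholomorphic part, and is cheap to approximate. The correction depends on
$z,\bar z,\eps$ together, but carries a factor $\eps$. We therefore truncate the two at different
orders.

\begin{lemma}\label{lem:approx}
Let $\sigma_B(z)\ge\eps+s$ with $\eps\ge0$, $s>0$, let $0\le\theta\le1$, and let $m\ge l\ge0$. Suppose
that $\norm{I-HN_j}\le\theta^j$ and $\norm{I-H^\circ N^\circ_j}\le\theta^j$ for all $j$. Then
\begin{equation}\label{eq:v}
  v=N^\circ_mb+\eps N_lN^\circ_lb
\end{equation}
satisfies $\norm{b-Hv}\le\gamma(\theta^m+4\eps\theta^l/s)$.
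\end{lemma}

\begin{proof}
We have $\norm{N_j^\circ-(H^\circ)^{-1}}\le\theta^j/s$. Hence $\norm{N_l^\circ}\le2/s$ and
$\norm{N_m^\circ-N_l^\circ}\le2\theta^l/s$. Since $H=H^\circ-\eps$,
\[
  b-Hv=(I-H^\circ N_m^\circ)b+\eps(N_m^\circ-N_l^\circ)b+\eps(I-HN_l)N_l^\circ b .\qedhere
\]
\end{proof}

By the \emph{components} of a linear map $\Qs^2\to\Ks^2$ we mean the two coordinates of the vectors in
its range. They span a subspace of $\Ks$ of dimension at most $4k$.

\subsection{Outside the disc}

\begin{theorem}\label{thm:disc}
For integers $m\ge l\ge0$ there is a subspace $\Ls\subseteq\Ks$ of dimension at most $2km+44kl^3$,
built from $O(k(m+l^4))$ applications of $A$ and $A^*$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $\eps\ge0$ and $\abs z>\bar g+\eps$, \eqref{eq:two} holds with
\[
  \eps'=\eps+\frac{2\gamma^2}s\Bigl(\theta^m+\frac{4\eps\theta^l}s\Bigr)^2,\qquad
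  s=\abs z-\bar g-\eps,\quad\theta=\frac{\bar g}{\abs z-\eps}.
\]
\item If $R>\bar g$ and $\sigma_G(z)(R-\bar g)>2\gamma_1\gamma_2(\bar g/R)^{2m}$ on $\abs z=R$, then $A$
and $G$ have the same finite number of eigenvalues in $\abs z>R$.
\item If $R>\bar g$ and the circle $\abs z=R$ avoids $\spec A$, then the inequality in \textup{(ii)}
holds for all sufficiently large $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use \eqref{eq:neumann} with $H_0=H-\Dil(B)$, for which
\[
  -H_0^{-1}=X=\frac1{\abs z^2-\eps^2}\begin{pmatrix}-\eps&z\\\bar z&-\eps\end{pmatrix},\qquad
  \norm X=\frac1{\abs z-\eps},\qquad (H_0-H)H_0^{-1}=\Dil(B)X .
\]
Define $N_j^\circ$ in the same way at level zero. The hypotheses of Lemma~\ref{lem:approx} hold.

At level zero $\Dil(B)X=(B/z)\oplus(B/z)^*$. The components of $N_m^\circ b$ therefore lie in the span
of the ranges of $B^iG_{21}$ and $(B^*)^iG_{12}^*$, $i<m$, which has dimension at most $2km$. For
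$l\ge1$, the map $\abs z^{2l}(\abs z^2-\eps^2)^lN_lN_l^\circ b$ is a polynomial of degree at most $4l-2$
in $(z,\bar z,\eps)$. It has at most $\binom{4l+1}3\le11l^3$ coefficients, and Horner's rule computes
them in fewer than $2l$ rounds, each applying $\Dil(B)$ to $O(l^3)$ maps with $2k$ columns. Let $\Ls$ be
spanned by the ranges above and the components of these coefficients. Then \eqref{eq:v} maps into
$\Ls^2$ for every $(z,\eps)$.

Both $\sigma_B(z)$ and $\sigma_{B_\Ls}(z)$ are at least $\abs z-\bar g$. Lemmas~\ref{lem:residual}
and~\ref{lem:approx} and Theorem~\ref{thm:compare} now give (i). At level zero the identity
$M_G-M_A=e^*Ze$ reads
\[
  S_G-S_A=G_{12}(B/z)^m\bigl[(B-z)^{-1}-(B_\Ls-z)^{-1}P_\Ls\bigr](B/z)^mG_{21},
\]
and Proposition~\ref{prop:count} gives (ii). For (iii) put
$\eps_m=2\gamma_1\gamma_2(\bar g/R)^{2m}/(R-\bar g)$. If the inequality fails at some $z$, then
$\sigma_A(z)\le\eps_m'$ by (i). But $\eps_m'\to0$ geometrically, uniformly in $l$, while $\sigma_A$ has a
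positive minimum on the circle.
\end{proof}

%=======================================================================
\section{The far block}\label{sec:far}
%=======================================================================

Inside the disc, \eqref{eq:residual} is useful only if $\sigma_{B_\Ls}$ is comparable with $\sigma_B$.
This section shows that any subspace can be enlarged to achieve that.

\begin{theorem}\label{thm:stable}
Let $B$ be a contraction on a separable Hilbert space, let $\Fs$ be a subspace of dimension at most
$r$, and let $d\ge r\ge1$ be integers. There is a subspace $\Ls\supseteq\Fs$ of dimension at most $d$
with
\[
  \sigma_{B_\Ls}(z)\ge\sigma_B(z)-25\sqrt{r/d}\qquad\text{for all }z\in\C .
\]
\end{theorem}

In finite dimension we start from the whole space and remove approximate eigenvectors orthogonal to
$\Fs$, one at a time. To keep their residuals from accumulating, we must be able to prescribe a
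subspace in which the next residual lies.

\subsection{An approximate eigenvector with two constraints}

\begin{lemma}\label{lem:vector}
Let $B$ be a contraction on $\C^n$, and let $\Fs,\Ps$ be subspaces with $\dim\Fs\le r$ and
$\dim\Ps=p$. If $\rho>0$ and $\rho p>3(1+\rho)\sqrt{rn}$, then there are $z\in\C$ and a unit vector
$x\perp\Fs$ with $(B-z)x\in\Ps$ and $\norm{(B-z)x}\le\rho$.
\end{lemma}

\begin{proof}
Let $V:\C^p\to\C^n$ be an isometry onto $\Ps$. For $z\notin\spec B$ put $Y(z)=\rho V^*(z-B)^{-1}V$, with
singular values $s_1\ge\dots\ge s_p$. Suppose that at some $z$ at least $r+1$ of them exceed $1$. In the
span of the corresponding right singular vectors choose $\xi\ne0$ with $x=(z-B)^{-1}V\xi\perp\Fs$. Then
$\rho\norm x\ge\norm{Y\xi}>\norm\xi=\norm{(B-z)x}$, and $x/\norm x$ is the required vector. We assume
from now on that at every $z$ at most $r$ singular values exceed $1$, and derive a contradiction.

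\emph{The area of $Y$.} Take a singular value decomposition $Y=U_1\operatorname{diag}(s_i)U_2^*$ and put
$(c_{ij})=U_1^*Y'U_2$, with $Y'=dY/dz$. Differentiating twice gives
\[
  a(z):=\partial\bar\partial\log\det(I+Y^*Y)
  =\tr\bigl[(I+Y^*Y)^{-1}Y'^*(I+YY^*)^{-1}Y'\bigr]
  =\sum_{i,j}\frac{\abs{c_{ij}}^2}{(1+s_i^2)(1+s_j^2)} .
\]
By the Cauchy--Binet formula, $\det(I+Y^*Y)$ is the sum of the squared moduli of all minors of $Y$, the
empty minor included. By Jacobi's formula for the minors of an inverse, each of them is a polynomial of
degree at most $n$ divided by $\det(z-B)$. Off $\spec B$ we thus have
$a=\partial\bar\partial\log\sum_\alpha\abs{q_\alpha}^2$, for polynomials $q_\alpha$ of degree at most
$n$, which we may take without a common zero. Green's formula on large circles gives, for the area
measure,
\begin{equation}\label{eq:area}
  \int_\C a=\pi\max_\alpha\deg q_\alpha\le\pi n .
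\end{equation}
This is the Ahlfors--Shimizu relation between area and degree, for a matrix function.

\emph{A cut-off.} Let $L=3/\sqrt2$. Since $L>2$, there is a smooth real function $\psi$ with
$\psi(0)=0$, $\psi=1$ on $[\frac12,1]$ and $\abs{\psi'}\le L$. Put $\phi(t)=\psi(1/(1+t))$ for $t\ge0$.
Then $\phi=1$ on $[0,1]$, and $\phi$ and its divided differences satisfy
\[
  \abs{\phi(t)}\le\frac L{1+t},\qquad\abs{\phi[t,t']}\le\frac L{(1+t)(1+t')} .
\]
The function $h=\tr\bigl(Y\phi(Y^*Y)\bigr)$ is smooth and bounded off $\spec B$. Since $Y$ is
holomorphic, $\bar\partial(Y^*Y)=Y'^*Y$, and the Daleckii--Krein formula for the derivative of a matrix
function~\cite[Thm.~V.3.3]{Bhatia} gives
\[
  \bar\partial h=\tr(U_1KU_2^*),\qquad K_{ij}=s_is_j\,\phi[s_i^2,s_j^2]\,\overline{c_{ji}} .
\]
The bound on the divided differences gives $\norm K_F\le L\sqrt a$ in the Frobenius norm. Moreover
$K_{ij}=0$ when $i,j>r$, since then $s_i,s_j\le1$. So $K$ has rank at most $2r$, and
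\begin{equation}\label{eq:dbar}
  \abs{\bar\partial h}\le\sqrt{2r}\,\norm K_F\le3\sqrt{ra}.
\end{equation}

\emph{The contradiction.} On $\abs z=1+\rho$ we have $\norm Y\le1$. There $h=\tr Y$, and
$\oint h\,dz=2\pi i\rho p$. Apply Green's formula to the disc with small discs about the eigenvalues of
$B$ removed. Their boundaries contribute nothing in the limit, because $h$ is bounded. By
\eqref{eq:dbar}, the Cauchy--Schwarz inequality and \eqref{eq:area},
\[
  \pi\rho p=\int_{\abs z<1+\rho}\bar\partial h
  \le3\sqrt r\,\sqrt{\pi(1+\rho)^2}\,\sqrt{\pi n}=3\pi(1+\rho)\sqrt{rn},
\]
contrary to the hypothesis.
\end{proof}

\subsection{The descent}

The next proof keeps each new residual out of the directions in which the earlier ones have built up.
Controlling a sum of rank-one terms one step at a time is in the spirit of~\cite{BSS}.

\begin{proposition}\label{prop:descent}
Let $B$ be a contraction on $\C^N$, let $\dim\Fs\le r$, and let $d\ge r\ge1$ be integers. There is
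$\Ls\supseteq\Fs$ of dimension at most $d$ with $\norm{P_\Ls B(I-P_\Ls)}\le24\sqrt{r/d}$. Consequently
$\sigma_{B_\Ls}\ge\sigma_B-24\sqrt{r/d}$ on $\C$.
\end{proposition}

\begin{proof}
If $N\le d$ take $\Ls=\C^N$, and if $d<576r$ take $\Ls=\Fs$. Otherwise we construct
$\C^N=\Ls_N\supset\Ls_{N-1}\supset\dots\supset\Ls_d\supseteq\Fs$, with $\dim\Ls_n=n$ and orthogonal
projections $P_n$. We proceed in stages, one for each $j\ge0$ with $2^jd<N$, starting with the largest
$j$. Stage $j$ goes from $n_0=\min(2^{j+1}d,N)$ down to $n_1=2^jd$, and uses
$\rho=8\sqrt{r/n_1}\le\frac13$.

Within a stage put $W_n=P_nB(P_{n_0}-P_n)B^*P_n$, a positive semidefinite operator on $\Ls_n$. We
maintain
\begin{equation}\label{eq:inv}
  \tr W_n\le(n_0-n)\rho^2,\qquad\norm{W_n}\le3\rho^2,
\end{equation}
which is trivial for $n=n_0$. Let $n_1<n\le n_0$, and let $\Ps\subseteq\Ls_n$ be the spectral subspace
of $W_n$ for $[0,2\rho^2]$. Since $\tr W_n\le n\rho^2$, its dimension is $p\ge n/2$. Hence
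\[
  \rho p\ge4n\sqrt{r/n_1}>4\sqrt{rn}\ge3(1+\rho)\sqrt{rn}.
\]
Lemma~\ref{lem:vector}, applied to $B_{\Ls_n}$, gives a unit $x\in\Ls_n\ominus\Fs$ and $z\in\C$ such that
$w=(B_{\Ls_n}-z)x$ lies in $\Ps$ and $\norm w\le\rho$. Put $\Ls_{n-1}=\Ls_n\ominus\C x$. Since
$P_{n-1}Bx=P_{n-1}w$,
\[
  W_{n-1}=P_{n-1}(W_n+ww^*)P_{n-1}.
\]
The trace grows by at most $\rho^2$. The subspace $\Ps$ reduces $W_n+ww^*$, which has norm at most
$3\rho^2$ on $\Ps$ and equals $W_n$ on $\Ls_n\ominus\Ps$. So \eqref{eq:inv} holds for $n-1$.

At the end of stage $j$ we have $\norm{P_{n_1}B(P_{n_0}-P_{n_1})}^2\le192r/(2^jd)$. The projections
$P_{n_0}-P_{n_1}$ of the different stages add up to $I-P_d$, and $P_d\le P_{n_1}$. Therefore
\[
  \norm{P_dB(I-P_d)}^2=\norm{P_dB(I-P_d)B^*P_d}\le\sum_{j\ge0}\frac{192r}{2^jd}=\frac{384r}d,
\]
and $\Ls=\Ls_d$ has the first property.

For the second let $E=P_\Ls B(I-P_\Ls)$. The matrix $B-E$ is block triangular, with $B_\Ls$ as a diagonal
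block. Off its spectrum, $(B_\Ls-z)^{-1}$ is a block of $(B-E-z)^{-1}$. Hence
$\sigma_{B_\Ls}\ge\sigma_{B-E}\ge\sigma_B-\norm E$.
\end{proof}

\subsection{Infinite dimension}

To start the descent we need one good subspace of finite dimension, however large. We take it from the
theorem of Apostol and Morrel that the simple models are norm dense among the operators on a separable
infinite-dimensional Hilbert space~\cite{AM}, \cite[Thm.~6.1]{Herrero}. A simple model is similar to a
direct sum of operators of three kinds:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item a normal operator with finite spectrum;
\item copies of multiplication by $z$ on the Hardy spaces $H^2(\partial\Phi)$ of finitely many bounded
domains $\Phi$ with analytic boundary;
\item copies of the compression of multiplication by $z$ to
$L^2(\partial\Phi)\ominus H^2(\partial\Phi)$, for finitely many such domains.
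\end{enumerate}
The eigenvectors span a dense subspace in (a), and also in (c), where they are the projections of
$(z-w)^{-1}$, $w\in\Phi$. In (b) the reproducing kernels are eigenvectors of the adjoint and span a
dense subspace. We use only the following consequence.
\begin{quote}\itshape
Every operator is a norm limit of operators $T=J(T_1\oplus T_2)J^{-1}$, where $J$ is invertible, $T_i$
acts on $\mathcal H_i$, and the eigenvectors of $T_1$ and of $T_2^*$ span dense subspaces of
$\mathcal H_1$ and $\mathcal H_2$.
\end{quote}

\begin{lemma}\label{lem:start}
Let $B$ be bounded on a separable Hilbert space, let $\dim\Fs<\infty$, and let $\beta>0$. There is
$\Ls'\supseteq\Fs$ of finite dimension with $\sigma_{B_{\Ls'}}\ge\sigma_B-\beta$ on $\C$.
\end{lemma}

\begin{proof}
We may assume the space infinite-dimensional. Take $T$ as above with $\norm{T-B}\le\beta/3$. Let
$\mathcal E_n\subseteq\mathcal H_1$ and $\mathcal E_n'\subseteq\mathcal H_2$ be increasing sequences
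with dense unions, spanned by finitely many eigenvectors of $T_1$ and of $T_2^*$ respectively. Put
\[
  \mathcal M_n=J(\mathcal E_n\oplus\mathcal H_2),\qquad
  \mathcal N_n=J\bigl(0\oplus(\mathcal H_2\ominus\mathcal E_n')\bigr),\qquad
  \Ls_n=\mathcal M_n\ominus\mathcal N_n .
\]
The $\mathcal M_n$ increase and have dense union, and the $\mathcal N_n$ decrease and have zero
intersection. So $P_{\Ls_n}\to I$ strongly, and each $\Ls_n$ has finite dimension. Both $\mathcal M_n$ and
$\mathcal N_n$ are invariant under $T$ and under $(T-z)^{-1}$ for $z\notin\spec T$. On operators leaving
both invariant, compression to $\Ls_n$ is the induced action on $\mathcal M_n/\mathcal N_n$ and hence is
multiplicative, as in Sarason's lemma on semi-invariant subspaces~\cite{Sarason}. Thus
$(T_{\Ls_n}-z)^{-1}$ is a compression of $(T-z)^{-1}$, and $\sigma_{T_{\Ls_n}}\ge\sigma_T$ on $\C$.

Since $P_{\Ls_n}\to I$ uniformly on the unit ball of $\Fs$, for large $n$ there are unitaries $U_n$ with
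$U_n(P_{\Ls_n}\Fs)=\Fs$ and $\norm{U_n-I}\to0$. Choose $n$ with $\norm{U_n^*BU_n-B}\le\beta/3$ and put
$\Ls'=U_n\Ls_n\supseteq\Fs$. Then $B_{\Ls'}$ is unitarily equivalent to $(U_n^*BU_n)_{\Ls_n}$, which is
within $2\beta/3$ of $T_{\Ls_n}$. Hence $\sigma_{B_{\Ls'}}\ge\sigma_T-2\beta/3\ge\sigma_B-\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Take $\Ls'$ from Lemma~\ref{lem:start} with $\beta=\sqrt{r/d}$, and apply Proposition~\ref{prop:descent}
to $B_{\Ls'}$.
\end{proof}

%=======================================================================
\section{The enlarged splitting}\label{sec:split}
%=======================================================================

\subsection{The frame}

\begin{proof}[Proof of \eqref{eq:dim}, \textup{(i)} and \textup{(ii)} of the Main Theorem]
We take $\gamma=1$, and write $C$ for absolute constants. Put
\[
  l=\Bigl\lceil\log_4\frac{96}{s^3\eta}\Bigr\rceil,\qquad m=l+\Bigl\lceil\log_4\frac1\tau\Bigr\rceil,
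  \qquad\mathcal A=\{(z,\eps):\abs z\le2,\ 0\le\eps\le1,\ z\in\Omega_\eps\}.
\]
Choose a maximal $s/2$-separated subset of $\mathcal A$ for the distance
$\abs{z-z_0}+\abs{\eps-\eps_0}$. It has at most $Cs^{-3}$ points, and every point of $\mathcal A$ is
within $s/2$ of one of them.

Fix a point $(z_0,\eps_0)$ of this net, and let $(z,\eps)\in\mathcal A$ be within $s/2$ of it. Define
$N_j$ by \eqref{eq:neumann} with $H_0=\Dil(B-z_0)-\eps_0$. Define $N_j^\circ$ in the same way from
$H^\circ$ and $\Dil(B-z_0)$. In both cases $\norm{H_0^{-1}}\le1/s$ and the perturbation has norm at most
$s/2$, so Lemma~\ref{lem:approx} applies with $\theta=\frac12$.

The components of $N_m^\circ b$ lie in the span of the ranges of $(B-z_0)^{-i}G_{21}$ and
$(B^*-\bar z_0)^{-i}G_{12}^*$, $1\le i\le m$, which has dimension at most $2km$. The map
$N_lN_l^\circ b$ is a polynomial of degree at most $2l-2$ in $(z,\bar z,\eps)$, with at most
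$\binom{2l+1}3\le2l^3$ coefficients. Let $\Fs\subseteq\Ks$ be spanned by these ranges and by the
components of these coefficients, over all points of the net. Then $\dim\Fs\le r$ for an integer
$1\le r\le Cks^{-3}(m+l^3)$. For every $(z,\eps)\in\mathcal A$ there is $v:\Qs^2\to\Fs^2$ with
\[
  \norm{b-Hv}\le2^{-m}+4\eps\,2^{-l}/s .
\]

Apply Theorem~\ref{thm:stable} with $d=\lceil2500r/s^2\rceil$. It gives $\Ls$ with
$\Fs\subseteq\Ls\subseteq\Ks$, satisfying \eqref{eq:dim} and $\sigma_{B_\Ls}\ge\sigma_B-s/2$. Thus
\eqref{eq:adm} holds on $\mathcal A$, and by Lemma~\ref{lem:residual}
\begin{equation}\label{eq:final}
  \norm{M_A-M_G}\le\frac3s\Bigl(2^{-m}+\frac{4\eps\,2^{-l}}s\Bigr)^2
  \le\frac{6\cdot4^{-m}}s+\frac{96\cdot4^{-l}}{s^3}\,\eps^2\le\tau+\eta\eps^2\qquad\text{on }\mathcal A.
\end{equation}
For $\eps\le1$, both $\Lambda_\eps(A)$ and $\Lambda_\eps(G)$ lie in $\abs z\le2$. So
Theorem~\ref{thm:compare}, with $\omega_1=\omega_2=\tau+\eta\eps^2$, gives (i).

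For (ii) replace $D$ by $D\cap\{\abs z<2\}$. No spectrum of $A$ or $G$ is lost, and $\sigma_G\ge1>\tau$
on $\abs z=2$. On the closure of this set $\sigma_B\ge s$ and $\sigma_{B_\Ls}\ge s/2$. Now
\eqref{eq:final} at level zero and Proposition~\ref{prop:count} apply.
\end{proof}

\subsection{What the dimension has to be}

\begin{proof}[Proof of the last assertion of the Main Theorem]
Put $n=\lfloor\log_2(1/\tau)\rfloor-7\ge2$. Let $U$ be the cyclic shift on $\C^n$, let $f$ be the first
basis vector, and consider on $\C\oplus\C^n$
\[
  A_0=\begin{pmatrix}0&-f^*U^2\\f&U\end{pmatrix},\qquad\norm{A_0}\le2 .
\]
For $\abs z<1$ we have $(U-z)^{-1}=\sum_{j\ge0}z^jU^{-j-1}$, so
\[
  S_{A_0}(z)=-z+\frac z{1-z^n}=\frac{z^{n+1}}{1-z^n},
\]
and $0$ is an eigenvalue of multiplicity $n+1$. On $\abs z=\frac12$ we have $\norm{(U-z)^{-1}}\le2$, and
the block formula for the inverse gives
\[
  \norm{(A_0-z)^{-1}}\le2+\frac5{\abs{S_{A_0}(z)}}\le2+\frac{25}4\,2^{n+1}\le2^{n+4}.
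\]

Let $A$ be the direct sum of $k$ copies of $A_0/2$, let $\Qs$ be the sum of their first coordinates, and
let $D=\{\abs z<\frac14\}$. Then $\sigma_B\ge\frac14\ge\tau+s$ on $\overline D$, and
$\sigma_A\ge2^{-n-5}\ge4\tau$ on $\partial D$. Suppose $G$ satisfies (i) and (ii). If
$\sigma_G(z)\le\tau$ at some $z\in\partial D$, then (i) gives $\sigma_A(z)\le2\tau+\eta\tau^2<4\tau$, which
is impossible. So (ii) applies, $G$ has $k(n+1)$ eigenvalues in $D$, and $\dim\Ls\ge kn$.
\end{proof}

\subsection{How far the theorem reaches}

\begin{proposition}\label{prop:reach}
Let $K$ be a compact set that meets $\spec A$, and meets it only in isolated eigenvalues of finite
multiplicity. There are a frame $\Qs$ and $s>0$ such that $K\subseteq\Omega_\eps$ for $0\le\eps\le s$, for
$\Qs$ and for every frame sufficiently close to it. Conversely, if $\sigma_B(z)>0$ for some frame, then
$A-z$ is Fredholm of index zero.
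\end{proposition}

\begin{proof}
The set $K\cap\spec A$ is finite. Let $\Qs$ be the range of its Riesz projection. The far block is
similar to the restriction of $A$ to the kernel of that projection, so $\sigma_B\ge3s$ on $K$ for some
$s>0$. A nearby frame is $U\Qs$ for a unitary $U$ close to $I$. Its far block is unitarily equivalent to
$(U^*AU)_\Ks$, which is within $s$ of $B$. For the converse, $A-z$ is a finite-rank perturbation of the
invertible operator $I\oplus(B-z)$.
\end{proof}

Lower bounds on $\sigma_B$ inside the disc can come from norm bounds alone. For a polynomial $q$ put
$q_z(w)=(q(w)-q(z))/(w-z)$. If $\abs{q(z)}>\norm{q(B)}$, the identity $(B-z)q_z(B)=q(B)-q(z)$ gives
\[
  \sigma_B(z)\ge\frac{\abs{q(z)}-\norm{q(B)}}{\norm{q_z(B)}} .
\]
In finite dimension the sweep of~\cite[\S4.2]{Nisoli} bounds these two norms from applications of $A$ and
$A^*$. The monomials already reach every $z$ beyond the spectral radius of $B$.

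%=======================================================================
\section{Discussion}
%=======================================================================

Once the frame may grow, the size of the couplings affects only the number of vectors to be added,
and the region on which a compression is reliable is governed by the resolvent of the far block in
place of its norm. At fixed $s\le1/8$ and $\eta$, the worst-case cost of the absolute accuracy $\tau$ is of
order $k\log(1/\tau)$.

We do not claim that the powers $s^{-5}$ and $\log^3(1/(s\eta))$ in \eqref{eq:dim} are optimal. The
example behind the lower bound lies in a hole of the spectrum of the far block, so it does not show
that the same dimension is needed outside the disc. All statements are in exact arithmetic. Finally,
the proof of Theorem~\ref{thm:stable} uses the whole of $B$, and it remains open whether such a
subspace can be found from a number of applications proportional to its dimension.

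\end{document}
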